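# Learning Polytopes from Uniform Samples: A Quasi-Polynomial Algorithm via Gaussian Width and Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that we observe random points from an unknown polytope in $\mathbb R^d$ with $m$ facets. Efficient methods for learning the polytope are known when it is a parallelepiped or a simplex, and the case of polynomially many facets is a long-standing question. In this paper we show that every such polytope can be learned to relative volume error $\varepsilon$ in time $\exp(\mathrm{polylog}(dm/\varepsilon))$. No symmetry, separation, margin or genericity is assumed. The same time suffices to learn an intersection of $m$ halfspaces under any unknown log-concave distribution, and positive examples alone are enough if they have probability at least $\varepsilon$. The main tool is a rounding inequality that controls the error of a sum-of-squares relaxation by a Gaussian width. It yields a short list of coarse facet estimates, which we refine by conditioning on thinner and thinner caps.

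**Index Terms:** polytope learning, intersections of halfspaces, log-concave distribution, Gaussian width, sum of squares

## 1. Introduction

Let $P\subset\mathbb R^d$ be an unknown polytope with at most $m$ facets, and let $x_1,x_2,\ldots$ be independent uniform points of $P$. We wish to compute a polytope whose symmetric difference with $P$ has volume at most $\varepsilon\,\mathrm{vol}(P)$. This task is called *polytope learning*. By VC theory, polynomially many points carry enough information. The difficulty is computational: the convex hull of the points typically captures a negligible part of the volume, and its facets need not resemble those of $P$.

Two lines of research bear on the problem. The first began with Frieze, Jerrum and Kannan [1], who learned parallelepipeds and asked about other polytopes. Simplices were handled by Anderson, Goyal and Rademacher [2]. Goyal and Rademacher [3] proved that general convex bodies require $2^{\Omega(\sqrt d)}$ samples. The case of polynomially many facets was left open in [2, 3].

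The second line concerns learning intersections of halfspaces from labeled examples. There the algorithms for general log-concave data take time exponential in a power of $m$ or of $d$. Those for Gaussian data take time exponential in a power of $1/\varepsilon$ or of $m$.

Our main contribution is an algorithm for both problems that is quasi-polynomial in $d$, $m$ and $1/\varepsilon$ simultaneously. To our knowledge, no such algorithm was known for either problem, even for Gaussian data in the second. We do not obtain polynomial time.

Section 2 states the model and reviews earlier results. Section 3 presents the main theorem, which is proved in Section 4. Section 5 summarizes the algorithm, and Section 6 concludes.

We use the following notation. The letters $C,c$ denote positive universal constants that may change between occurrences, and $\|\cdot\|$ is the Euclidean norm. For a probability measure $\nu$, we write $\|\psi\|_\nu$ for the $L^2(\nu)$ norm and $\nu_A$ for $\nu$ conditioned on $A$. The vectors $g,z$ are independent standard Gaussians in $\mathbb R^d$. The Gaussian width of a compact set $U$ is $w(U)=\mathbb E\max_{u\in U}u\cdot g$. Running times refer to the real-number model, with Gaussian sampling and exact solution of symmetric eigenproblems. We take $d\ge2$.

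## 2. Data Model and Related Work

### 2.1 Model

We observe independent samples from $\mu=D_P$, where

- **(A1)** $D$ is an unknown distribution on $\mathbb R^d$ with a log-concave density;
- **(A2)** $P=\{x:\ell_i(x)\ge0,\ i=1,\ldots,m\}$ for unknown nonconstant affine functions $\ell_i$;
- **(A3)** $D(P)\ge\varepsilon$.

The goal is a polyhedron $\hat P$ with $D(P\triangle\hat P)\le\varepsilon$. Polytope learning reduces to this model by letting $D$ be uniform on a slight dilation of $P$. Learning from labeled examples reduces to it by discarding the negative ones.

### 2.2 Low-Order Moments

**Theorem 1** [1, 2, 4]. *Parallelepipeds and simplices can be learned from uniform samples in time $\mathrm{poly}(d/\varepsilon)$.*

These algorithms locate the extrema of a third or fourth moment. They rely on the body being an affine image of one known shape, whose moments can be written down. A general polytope has no such model.

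### 2.3 Intersections of Halfspaces

**Theorem 2** [5]. *Under the Gaussian distribution, intersections of $m$ halfspaces can be learned in time $d^{O(\varepsilon^{-4}\log m)}$.*

Kontonis, Tzamos and Zampetakis [6] extended this approach to positive examples from an unknown Gaussian. Vempala [7] made the dependence on $d$ polynomial, with a remaining factor exponential in $m$ or in a power of $1/\varepsilon$. For log-concave distributions, the bounds in [8, 9] are at least exponential in $m$. Patel and Vempala [10] recently obtained time $\exp(\tilde O(\sqrt d))$ from labeled examples, for polynomially many halfspaces and an inverse-polynomial margin. Their result needs no distributional assumption.

## 3. Learning by Listing Facets

After whitening, a facet that matters is a direction in which the data stop abruptly, close to their mean. Convex geometry shows that the set of all such directions has polylogarithmic Gaussian width, and hence a small net. The obstacle is to compute this net. We will see that the same width bound also forces a semidefinite relaxation of the set to be nearly exact.

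**Theorem 3.** *Let $\varepsilon,\delta\in(0,1/2)$ and assume (A1)–(A3). There is an algorithm that, given $m,\varepsilon,\delta$ and samples from $\mu$, runs in time*
$$\exp\!\big(C\log^C(dm/(\varepsilon\delta))\big)\tag{1}$$
*and outputs a list of halfspaces whose intersection $\hat P$ satisfies $D(P\triangle\hat P)\le\varepsilon$ with probability at least $1-\delta$.*

**Corollary 1.** *Each of the following can be done in time (1), with success probability at least $1-\delta$.*

*(a) Given uniform samples from a full-dimensional polytope $P$ with at most $m$ facets, find a polytope $\hat P$ with $\mathrm{vol}(P\triangle\hat P)\le\varepsilon\,\mathrm{vol}(P)$.*

*(b) Given labeled examples under an unknown log-concave density, learn an intersection of $m$ halfspaces to error $\varepsilon$.*

Appendix A derives the corollary from the theorem.

## 4. Proof of Theorem 3

The geometric input is the $M$-estimate of Bizeul and Klartag.

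**Theorem 4** [11]. *Let $T\subset\mathbb R^d$ be a convex body, not necessarily symmetric, whose uniform distribution has mean zero and identity covariance. Then its gauge satisfies $\mathbb E\|g\|_T\le M_d$, where $M_d=C\log^C(2d)$.*

Three gaps separate this estimate from a learning algorithm. It does not say how to find any direction. The net that it suggests is small only at inverse-polylogarithmic accuracy, while we need inverse-polynomial accuracy. Finally, some facets leave no trace in the data. We treat the first gap in Sections 4.1–4.2, the second in Section 4.3, and the third in Section 4.4.

We will use the following standard properties; see [12, 13, 14].

**Fact 1.** *Let $\nu$ have a log-concave density, and let $\psi\neq0$ be affine.*

*(a) Marginals of $\nu$ and restrictions of $\nu$ to convex sets are log-concave. For convex $A\subset\mathbb R^{d+1}$, the function $r\mapsto\nu\{x:(x,r)\in A\}$ is log-concave. This also holds with volume in place of $\nu$.*

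*(b) For $u>0$, we have $\nu(|\psi|\ge u\|\psi\|_\nu)\le e^{2-u}$ and $\nu(|\psi|\le u\|\psi\|_\nu)\le Cu$.*

*(c) A log-concave density on $\mathbb R$ with variance one is at most $1$ everywhere, and at least $1/8$ at its mean. A log-concave density on $\mathbb R^2$ with identity covariance is at most $C$.*

*(d) Given $\mathrm{poly}(d/\eta)$ samples, with probability $1-\eta$ the empirical $L^2$ norm of every affine function is within a factor $1.1$ of its $L^2(\nu)$ norm.*

*(e) If $\nu$ is centered, its support contains a centered convex body whose covariance is at least $c\,\mathrm{Cov}(\nu)$. (Take Ball's body $K_{d+1}$ scaled by $1/e$; see [13, Section 2.5].)*

The second inequality in (b) shows that
$$\nu(|\psi|\le u)\ge p\quad\Longrightarrow\quad\|\psi\|_\nu\le Cu/p.\tag{2}$$
Together with Markov's inequality, this gives
$$\|\psi\|_\nu\le C\,\mathbb E_\nu|\psi|,\qquad \|\psi\|_\nu\le C\|\psi\|_{\nu_A}/\nu(A).\tag{3}$$

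### 4.1 Rounding via Gaussian Width

Let $V_r$ be the space of polynomials of degree at most $r$ in a variable $a$, regarded as functions on the unit sphere. A *pseudo-expectation of order $k$* is a linear functional $\tilde{\mathbb E}$ on $V_{2k+2}$ with $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[p^2]\ge0$ for all $p\in V_{k+1}$ [15]. For $0\le r\le k$, define
$$U_r=\{\tilde{\mathbb E}[p^2a]:p\in V_r,\ \tilde{\mathbb E}[p^2]=1\}.$$
By Cauchy–Schwarz, a polynomial $p\in V_k$ with $\tilde{\mathbb E}[p^2]=0$ satisfies $\tilde{\mathbb E}[pq]=0$ for all $q\in V_{k+1}$. Such polynomials can therefore be factored out. The sets $U_r$ are compact, nested, and contained in the unit ball.

Let $u_r(g)$ maximize $u\cdot g$ over $U_r$. It is almost surely unique, and it is computed by a generalized eigenproblem.

**Proposition 1.** *For every pseudo-expectation of order $k\ge1$, there is $r<k$ such that*
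$$\mathbb E\big[1-\|u_r(g)\|^2\big]\le\frac{13\,w(U_k)}{\sqrt k}.$$

Rounding by reweighting with squares comes from [16, 17], and choosing a level by pigeonhole is familiar from [18]. The proposition may be viewed as a pseudo-expectation analogue of Eldan's localization under a Gaussian width bound [19].

*Proof. Step 1:* Put $w_r=w(U_r)$ and $w=w_k$. Since $0=w_0\le\cdots\le w_k$, some $r<k$ has $w_{r+1}-w_r\le w/k$. Let $h$ be the support function of $U_{r+1}$, so that
$$\tilde{\mathbb E}\big[q^2\,(h(y)-a\cdot y)\big]\ge0\qquad(q\in V_{r+1},\ y\in\mathbb R^d).\tag{4}$$

Fix $g$. Write $u=u_r(g)=\tilde{\mathbb E}[p^2a]$, where $p\in V_r$ and $\tilde{\mathbb E}[p^2]=1$. Set
$$\sigma^2=1-\|u\|^2,\qquad\varphi(a)=h(g)-a\cdot g,\qquad\Delta=\tilde{\mathbb E}[p^2\varphi]=h(g)-u\cdot g\ge0.$$
On the sphere, $4-\|a-u\|^2=\|a+u\|^2+2\sigma^2$ is a sum of squares of affine functions. Hence (4) gives
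$$\tilde{\mathbb E}[p^2\|a-u\|^2\varphi]\le4\Delta.\tag{5}$$

*Step 2:* We perturb $g$. For $\theta>0$, put
$$\xi(a)=(a-u)\cdot z,\qquad v=\tilde{\mathbb E}[p^2\xi^2],\qquad Y=h(g+\theta z)-u\cdot(g+\theta z)\ge0.$$
Then $\tilde{\mathbb E}[p^2\xi]=0$, and
$$h(g+\theta z)-a\cdot(g+\theta z)=Y-\Delta+\varphi-\theta\xi.$$
Applying (4) with $q=p(1+\xi)$ and $y=g+\theta z$ yields
$$\theta\big(2v+\tilde{\mathbb E}[p^2\xi^3]\big)\le(1+v)Y+\tilde{\mathbb E}[p^2(1+\xi)^2\varphi].\tag{6}$$

Multiply (6) by $\mathbf 1\{v\le6\}$ and average over $z$. The cubic term vanishes, because it is odd in $z$ and $v$ is even. The variable $v$ is a positive semidefinite quadratic form in $z$ with mean $\sigma^2\le1$. Thus $\mathbb E_zv^2\le3\sigma^4$, and
$$\mathbb E_z[v\mathbf 1\{v\le6\}]\ge\sigma^2-\mathbb E_zv^2/6\ge\sigma^2/2.$$
The last term of (6) is nonnegative, and its mean is at most $5\Delta$ by (5). We obtain
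$$\theta\sigma^2\le7\,\mathbb E_zY+5\Delta.$$

*Step 3:* Now average over $g$. We have $\mathbb E\Delta\le w/k$ and
$$\mathbb EY=\sqrt{1+\theta^2}\,w_{r+1}-w_r\le\theta^2w/2+w/k.$$
Therefore $\mathbb E\sigma^2\le7\theta w/2+12w/(k\theta)$. Take $\theta=2/\sqrt k$. ∎

### 4.2 Listing the Nonnegative Affine Functions

**Proposition 2.** *Let $\tau,\eta\in(0,1/2)$ and $S=\exp((\log(2d)/\tau)^C)$. Given samples from a log-concave density $\nu$, one can compute in time $\mathrm{poly}(S/\eta)$ a list of at most $S$ affine functions with the following property. With probability $1-\eta$, every affine function that is nonnegative $\nu$-almost surely and has mean at most $1$ is within $L^2(\nu)$ distance $\tau$ of a listed function.*

*Proof. Step 1 (a width bound):* Whiten using an initial sample. By Fact 1(d), we may then assume that $\|b-v\cdot x\|_\nu$ is within a factor $1.1$ of $(b^2+\|v\|^2)^{1/2}$ for all $b,v$.

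Let $U$ be a nonempty compact subset of the unit ball, with support function $h$, and let $t\ge1$. We claim that
$$\nu(h\le2t)\ge1/2\quad\Longrightarrow\quad w(U)\le W:=CtM_d.\tag{7}$$

Indeed, condition $\nu$ on the convex set $\{h\le2t\}$. The resulting mean $\bar x$ has norm at most $2$, and by (3) the resulting covariance is at least $cI$. Fact 1(e) supplies a centered body $T$ with covariance $\Sigma\succeq cI$ such that $\bar x+T\subset\{h\le2t\}$.

Since $h$ is $1$-Lipschitz and positively homogeneous, $h(y)\le(2t+2)\|y\|_T$ for all $y$. Theorem 4, applied to $\Sigma^{-1/2}T$, gives $\mathbb Eh(\Sigma^{1/2}g)\le(2t+2)M_d$. Jensen's inequality gives $\sqrt c\,\mathbb Eh(g)\le\mathbb Eh(\Sigma^{1/2}g)$, and (7) follows.

*Step 2 (the relaxation):* Set
$$t=C/\tau,\qquad\gamma=c\tau^2,\qquad k=\lceil(52W/\gamma)^2\rceil,\qquad R=\lceil\exp(CW^2/\gamma)\rceil,$$
and let $K=\dim V_{2k+2}\le(d+1)^{2k+2}$. Draw fresh samples $x_1,\ldots,x_N$.

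We maintain a set $\mathcal U$ of vectors, initially empty. In each round we seek a pseudo-expectation of order $k$ such that, for all $p\in V_k$,
$$\begin{aligned}\tilde{\mathbb E}[p^2(2t-a\cdot x_n)]&\ge0&&(n=1,\ldots,N),\\ \tilde{\mathbb E}[p^2(1-\gamma-a\cdot u)]&\ge0&&(u\in\mathcal U).\end{aligned}\tag{8}$$
This is a semidefinite program. Appendix B shows that the ellipsoid method finds a solution whenever some unit vector $a^*$ satisfies
$$a^*\cdot x_n\le t\quad(n\le N),\qquad a^*\cdot u\le1-2\gamma\quad(u\in\mathcal U).\tag{9}$$
We stop when no solution is found.

*Step 3 (generalization):* For a solution of (8), the set
$$A=\{x:u\cdot x\le2t\text{ for all }u\in U_k\}$$
contains every sample. A point $x$ lies in $A$ exactly when the form $p\mapsto\tilde{\mathbb E}[p^2(2t-a\cdot x)]$ is positive semidefinite on $V_k$. This is decided by the signs of the coefficients of a characteristic polynomial. These are at most $K$ polynomials, each of degree at most $K$ in the $K$ parameters of $\tilde{\mathbb E}$.

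The sets $A$ therefore form a class of VC dimension $O(K\log K)$ [20]. Intersections of $R$ halfspaces have VC dimension $O(dR\log R)$. By the $\varepsilon$-net theorem [21], $N=\mathrm{poly}(K,R,1/\eta)$ samples ensure the following with probability $1-\eta/4$: every set in either class that contains all the samples has $\nu$-measure at least $1/2$.

On this event, (7) gives $w(U_k)\le W$ for every solution of (8).

*Step 4 (progress and termination):* By Proposition 1 and Markov's inequality, there is $r<k$ for which
$$\|u_r(g)\|^2\ge1-\gamma/2$$
with probability at least $1/2$. We try every $r$ with $O(\log(R/\eta))$ independent Gaussians, and add one such vector to $\mathcal U$.

By (8), the new vector $u'$ satisfies $u'\cdot x_n\le2t$ for all $n$, and $u'\cdot u\le1-\gamma$ for all earlier $u$. Hence
$$\|u'-u\|^2\ge2(1-\gamma/2)-2(1-\gamma)=\gamma.$$

Suppose that $|\mathcal U|$ reaches $R$. Step 3 and (7) then give $w(\mathcal U)\le W$. Sudakov's inequality gives $w(\mathcal U)\ge c\sqrt{\gamma\log R}$, which contradicts the choice of $R$. So the procedure stops in fewer than $R$ rounds. We abort if rounding fails or $R$ rounds are reached, which makes the time bound unconditional.

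At termination, (9) has no solution. Thus every unit vector $a^*$ with $a^*\cdot x\le t$ almost surely has some $u\in\mathcal U$ with $a^*\cdot u>1-2\gamma$. This implies $\|a^*-u\|\le2\sqrt\gamma$.

*Step 5 (the list):* Output all functions $\alpha-\alpha' u\cdot x$, where $u\in\mathcal U\cup\{0\}$ and $\alpha,\alpha'$ range over a grid of spacing $c\tau$ in $[-C,C]$.

Let $\psi=b-v\cdot x$ be nonnegative almost surely, with mean at most $1$. By (3), $|b|$ and $\|v\|$ are at most $C$. If $\|v\|\le\tau/4$, a listed constant approximates $\psi$. Otherwise $a^*=v/\|v\|$ satisfies $a^*\cdot x\le b/\|v\|\le t$ almost surely, and Step 4 provides the approximation. ∎

### 4.3 Refining a Facet

From now on, fix
$$Q=C_0\,dm/(\varepsilon\delta),\qquad L=\log Q,\qquad\beta=Q^{-4},$$
where the universal constant $C_0$ is sufficiently large and is chosen last.

Scale each $\ell_i$ to have variance one under $\mu$. Its density $f_i$ is log-concave and supported in $[0,\infty)$. Call $\ell_i$ *heavy* if $f_i(0+)\ge\beta$, and *light* otherwise.

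**Proposition 3.** *In time $\exp(L^C)$ one can compute a list $\Psi$ of affine functions with the following property. With probability at least $1-1/Q$, every heavy $\ell_i$ is within $L^2(\mu)$ distance $Q^{-7}$ of a positive multiple of a member of $\Psi$.*

We apply Proposition 2 repeatedly near the current estimate of a facet. This resembles margin-based localization for a single halfspace [22], although we have no labels.

*Proof.* Build a tree of regions with root $\mathbb R^d$ and depth $J=\lceil13\log_4Q\rceil$. At an internal node $H$, run Proposition 2 on $\mu_H$ with $\tau=c/L^2$ and $\eta=Q^{-3}$. For each listed $\psi$, create the child $\{24\psi\le1/2\}$. A child is not intersected with its parent.

At a leaf $H$, find a nonzero affine $\psi$ minimizing the empirical version of $\|\psi\|_{\mu_H}/\|\psi\|_\mu$, using Fact 1(d) with $\eta=Q^{-3}$. Put $\psi$ and $-\psi$ in $\Psi$.

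Every node uses fresh samples, obtained by rejection. We abandon a node if $n$ required samples are not obtained in $Q^{22}n$ trials. The total time is $\exp(L^C)$.

*Step 1 (caps):* Fix a heavy $\ell$, and put $B_s=\{\ell\le s\}$. Its density is at most $1$, so its mean is at least $1/2$. By Fact 1(c) and log-concavity, the density is at least $\beta$ between zero and the mean. Consequently,
$$\beta\min(s,1/2)\le\mu(B_s)\le s,\qquad\mu(B_{s/4})\ge(\beta/4)\,\mu(B_s).\tag{10}$$
Since $\mu(B_{1/2})\ge\beta/2$, Fact 1(b) also gives $\mathbb E_\mu\ell\le CL$.

Call a region $H$ an *$s$-cap* if
$$\mu(H\cap B_s)\ge\tfrac23\mu(B_s)\qquad\text{and}\qquad\mathbb E_{\mu_H}\ell\le24s.$$
The root is an $s$-cap for $s=\mathbb E_\mu\ell$. For any $s$-cap, Markov's inequality and (10) give
$$\mu(H)\le\min\{1,\,2\mu(B_{48s})\}\le(96/\beta)\,\mu(B_s).\tag{11}$$

*Step 2 (an $s$-cap has a child that is an $s/4$-cap):* Suppose that Proposition 2 succeeds at $H$. It applies to $\ell/(24s)$, so for some listed $\psi$ the error $\rho=24\psi-\ell/s$ satisfies $\|\rho\|_{\mu_H}\le24\tau$. By (11) and Fact 1(b),
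$$\mu_{B_s}(|\rho|>24\tau u)\le\tfrac13+(96/\beta)e^{2-u}\le\tfrac12\qquad\text{for }u=CL.$$
Now (2) gives $\|\rho\|_{\mu_{B_s}}\le C\tau L$.

Let $E=B_s\cap\{|\rho|>1/4\}$. If the constant in $\tau$ is small enough, Fact 1(b) and (10) give
$$\mu(E)\le(\beta/12)\,\mu(B_s)\le\tfrac13\mu(B_{s/4}).$$
The child $H'=\{24\psi\le1/2\}$ contains $B_{s/4}\setminus E$. This verifies the first cap condition.

For the second, observe that $H'\cap\{3s/4<\ell\le s\}\subset E$. Thus the masses
$$\pi_j=\mu_{H'}\big(js/4<\ell\le(j+1)s/4\big)$$
satisfy $\pi_3\le\pi_0/2$. They are log-concave in $j$ by Fact 1(a), so $\pi_j\le2^{-j/3}$ for $j\ge3$. It follows that
$$\mathbb E_{\mu_{H'}}\ell\le\frac s4\Big(3+\sum_{j\ge3}(j+1)2^{-j/3}\Big)\le24\cdot\frac s4.$$

Repeating this step, we reach a leaf $H$ that is an $s$-cap with
$$s=4^{-J}\mathbb E_\mu\ell\in[Q^{-14},Q^{-12}].$$
Every cap on this path has mass at least $Q^{-19}$, so it is abandoned with probability at most $Q^{-3}$. We follow one path for each heavy function. The total failure probability on these paths, including the estimates at the leaves, is $O(mJQ^{-3})\le1/Q$.

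*Step 3 (the leaf determines $\ell$):* Scale the function $\psi$ computed at this leaf so that $\|\psi\|_\mu=\|\ell\|_\mu$. By its optimality, Fact 1(d) and (3),
$$\|\psi\|_{\mu_H}\le2\|\ell\|_{\mu_H}\le Cs.$$
Hence the set $A=\{0\le\ell\le Cs,\ |\psi|\le Cs\}$ satisfies $\mu(A)\ge\mu(H)/2\ge\beta s/3$.

Decompose $\psi=\alpha\ell+b+\kappa\chi$. Here $\kappa\ge0$, and $\chi$ is an affine function with mean zero and variance one that is uncorrelated with $\ell$. Note that $|\alpha|\le\|\psi\|_\mu\le CL$.

If $\kappa>0$, the image of $A$ under $(\ell,\chi)$ lies in a parallelogram of area $Cs^2/\kappa$. The joint density of $(\ell,\chi)$ is at most $C$. Therefore $\kappa\le Cs/\beta$.

By Fact 1(b), $A$ contains a point with $|\chi|\le CL$. Evaluating $\psi$ there gives $|b|\le CLs/\beta$. Thus
$$\|\psi-\alpha\ell\|_\mu\le CLs/\beta.$$
Since $\psi$ and $\ell$ have equal norms, $\big||\alpha|-1\big|\,\|\ell\|_\mu$ obeys the same bound. One of $\pm\psi$ is therefore within $CLs/\beta\le Q^{-7}$ of $\ell$. ∎

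### 4.4 Assembling the Polyhedron

The list $\Psi$ may contain many functions unrelated to any facet. We make them harmless by moving every candidate halfspace until it just contains a fresh sample $y_1,\ldots,y_n$, where $n=\lceil Q^2|\Psi|\rceil$:
$$\hat P=\bigcap_{\psi\in\Psi}\Big\{x:\psi(x)\ge\min_{j\le n}\psi(y_j)\Big\}.\tag{12}$$

*Step 1 (little of $P$ is lost):* By exchangeability, $\mathbb E\,\mu(\hat P^c)\le|\Psi|/(n+1)\le Q^{-2}$. So $D(P\setminus\hat P)\le1/Q$ with probability at least $1-1/Q$.

*Step 2 (light constraints can be dropped):* Let $P'$ be the intersection of the heavy halfspaces, and define
$$F(r)=D\big(P'\cap\{\ell_i\ge-r\text{ for all light }\ell_i\}\big).$$
This function is log-concave, and $F(0)=D(P)$. For all sufficiently small $r>0$, lightness gives $F(-r)\ge F(0)(1-m\beta r)$. Concavity of $\log F$ then implies
$$F(r)\le F(0)e^{m\beta r}\qquad(r>0).$$
In particular, $F(Q^2)-F(0)\le2/Q$.

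By (3) and (A3), $\|\ell_i-\mathbb E_\mu\ell_i\|_D\le C/\varepsilon\le Q$. Since $\mathbb E_\mu\ell_i\ge0$, Fact 1(b) gives $D(\ell_i<-Q^2)\le e^{2-Q}$. We conclude that
$$D(P'\setminus P)\le2/Q+me^{2-Q}\le3/Q.$$

*Step 3 (heavy constraints are enforced):* Let $\ell$ be heavy, and take $\psi\in\Psi$ with $\|\psi-\ell\|_\mu\le Q^{-7}$. The positive rescaling needed for this does not affect (12).

Except with probability $ne^{2-Q^2}$, every $\psi(y_j)$ is at least $-Q^{-5}$. As $\log n\le L^C$, this holds for all heavy functions at once with probability at least $1-1/Q$. On that event,
$$\hat P\cap\{\ell<0\}\subset\{|\psi-\ell|>Q^{-5}\}\cup\{-2Q^{-5}\le\ell<0\}.$$

By (3), $\|\psi-\ell\|_D\le Q^{-6}$, so the first set has $D$-measure at most $e^{2-Q}$. Since $D\ge\varepsilon\mu$, the variance of $\ell$ under $D$ is at least $\varepsilon$. By Fact 1(c), the second set has $D$-measure at most $2Q^{-5}/\sqrt\varepsilon$. Summing over the heavy functions gives $D(\hat P\setminus P')\le1/Q$.

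Altogether, $D(P\triangle\hat P)\le5/Q\le\varepsilon$ with probability at least $1-3/Q\ge1-\delta$. This proves Theorem 3. ∎

## 5. The Resulting Algorithm

**Algorithm 1: Learning a polyhedron from positive examples**

1. **Given** $m,\varepsilon,\delta$ and samples from $\mu$, start with the single region $\mathbb R^d$.
2. For each current region $H$, sample from $\mu_H$ and whiten. Solve and round (8) repeatedly until no solution is found, and form the list of Proposition 2.
3. Replace $H$ by the regions $\{24\psi\le1/2\}$, one for each listed $\psi$. Perform Steps 2–3 a total of $J$ times.
4. In each final region, minimize the empirical ratio $\|\psi\|_{\mu_H}/\|\psi\|_\mu$, and add $\pm\psi$ to $\Psi$.
5. **Output** the polyhedron (12).

We add two comments.

1. The algorithm never decides which candidates are true facets, and each facet is analyzed along its own branch of the tree. This is why no separation between facets is needed.

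2. The output may have quasi-polynomially many facets. If unlabeled samples of $D$ are available, greedy covering reduces this number to $O(m\log(1/\varepsilon))$ with error $O(\varepsilon)$. Indeed, Section 4.4 exhibits at most $m$ halfspaces of (12) whose intersection has mass at most $D(\hat P)+O(\varepsilon)$. Each greedy choice reduces the excess over that mass by a factor $1-1/m$. Such samples are available in both parts of Corollary 1; in part (a), one dilates the data.

## 6. Conclusion

We have shown that arbitrary polytopes can be learned from uniform samples, and intersections of halfspaces under log-concave distributions, in quasi-polynomial time. Three questions remain.

- Is polynomial time possible? Our relaxation has polylogarithmic degree and our tree has logarithmic depth, so both parts of the method would have to change.
- Is there a comparable result for polytopes with few vertices and exponentially many facets?
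- Can a constant fraction of outliers be tolerated? The constraints (8) use every sample.

## Appendix A. Proof of Corollary 1

For (b), estimate $D(P)$ to within $\varepsilon/4$. If the estimate is below $3\varepsilon/4$, output the empty set. Otherwise apply Theorem 3, with accuracy $\varepsilon/2$, to the positive examples.

For (a), whiten using an initial sample. A centered convex body with identity covariance contains the unit ball $B$ and lies in $(d+1)B$ [23]. By Fact 1(d), we may therefore assume that $\frac12B\subset P\subset2dB$. The cube $Z=[-2d,2d]^d$ then satisfies $P\subset Z\subset4d^{3/2}P$.

Let $D$ be uniform on $(1+1/d)P$, so that $D(P)\ge1/e$. Apply Theorem 3 with accuracy $\varepsilon'=c\varepsilon d^{-5/2}$ to obtain $\hat P$. Put
$$G(r)=\mathrm{vol}(\hat P\cap rP)/\mathrm{vol}(P).$$
Then $1-e\varepsilon'\le G(1)\le1$ and $G(1+1/d)\le(1+2e\varepsilon')G(1)$. Since $G$ is log-concave by Fact 1(a),
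$$G(4d^{3/2})\le\exp(8e\varepsilon'd^{5/2})\,G(1)\le G(1)+\varepsilon/2.$$
The polytope $\hat P\cap Z$ thus has relative volume error at most $\varepsilon/2+e\varepsilon'\le\varepsilon$. ∎

## Appendix B. Solving Problem (8)

Represent $\tilde{\mathbb E}$ by its values on a monomial basis of $V_{2k+2}$. These values lie in $[-1,1]$, by positivity and the identity $\|a\|^2=1$. Eigenvectors provide a separation oracle. For the ellipsoid method [24], it remains to show that under (9) the feasible set contains a ball that is not too small, within the hyperplane $\tilde{\mathbb E}[1]=1$.

Let $\rho=\min(\gamma/2,\,1/\max_n\|x_n\|)$, and let $\tilde{\mathbb E}$ be the average over the spherical cap of radius $\rho$ about $a^*$. Every affine factor in (8) is at least $\rho$ on this cap.

Take $p\in V_{k+1}$ with $\max|p|=1$. On a great circle through $a^*$ and a maximizer of $|p|$, it is a trigonometric polynomial of degree at most $k+1$. Interpolate it at $2k+3$ equally spaced points spanning the arc of radius $\rho/2$ about $a^*$. This shows that $|p|\ge(c\rho/k)^{2k+2}$ at one of those points. By Bernstein's inequality, $p$ is $(k+1)$-Lipschitz along the sphere. Hence
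$$\tilde{\mathbb E}[p^2]\ge\exp(-\mathrm{poly}(d,k,\log(1/\rho))).$$

The coefficient norm and the supremum norm differ by a factor at most $\exp(\mathrm{poly}(K))$. Indeed, the Gram matrix of the basis on the sphere is nonsingular and rational, with $\mathrm{poly}(K)$ bits. So all the semidefinite constraints hold on a ball of radius $\exp(-\mathrm{poly}(K,\log(1/\rho)))$.

Finally, Markov's inequality gives $\max_n\|x_n\|\le\mathrm{poly}(dN/\eta)$ with probability $1-\eta/4$, and we abort otherwise. The ellipsoid method therefore runs within the time stated in Proposition 2.
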